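# Optimal estimation of Gaussian mixtures with unbounded means from finitely many empirical moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ unit-variance Gaussians on the line is determined by its first $2k-1$ moments. Wu and Yang showed that, when the means lie in a fixed interval, the corresponding empirical moments suffice to estimate the density at the parametric rate. We determine how far this result extends when the means are unrestricted.

For every fixed $k\ge2$ and every $L$, we find the minimax total variation risk, up to constants depending on $k$, over all estimators that see only the first $L$ empirical moments. Uniform consistency is possible if and only if $L>2^{k-1}$, and the rate $n^{-1/2}$ is attainable if and only if $L\ge3\cdot2^{k-2}$. Between these thresholds the risk passes through $k-2$ explicit rates $n^{-1/4},n^{-19/40},n^{-307/616},\dots$. With $2k-1$ moments, $k\ge4$, and means in $[-M,M]$, the risk is of order $\min\{1,M^{2k-5}/\sqrt n\}$. The proofs count the zeros and poles of a Cauchy transform at all scales. The intermediate rates arise because the number of observations drawn from each component is an integer.

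## 1 Introduction

### 1.1 Gaussian mixtures and moment-based estimators

Let $X_1,\dots,X_n$ be independent observations with density
$$f_\nu=\nu*N(0,1),\qquad \nu=\sum_{j=1}^k w_j\delta_{\mu_j}.$$
Any known common variance reduces to this case by scaling. Write $\mathcal D_k(M)$ for the set of distributions with at most $k$ atoms, all in $[-M,M]$. We allow $M=\infty$.

We study estimators $\hat f$ that depend on the data only through
$$\frac1n\sum_{i=1}^nX_i^r,\qquad r=1,\dots,L. \tag{1}$$
Their minimax risk is
$$R_n(k,L,M)=\inf_{\hat f}\ \sup_{\nu\in\mathcal D_k(M)}\mathbb E_\nu\,\mathrm{TV}(\hat f,f_\nu).$$
The estimator may be any measurable function of (1). It knows $n,k,M$, receives (1) with infinite precision, and has no computational constraint.

This class contains Pearson's method [Pea94] and the denoised method of moments (DMM) of Wu and Yang [WY20, Algorithm 2], both with $L=2k-1$. It also contains the generalized method of moments [Han82] on $x,\dots,x^L$, when the weighting matrix is fixed or computed from a fitted model. Weighting by the empirical covariance matrix uses $2L$ moments.

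For fixed $k$ and $M$, DMM estimates the density at the rate $n^{-1/2}$ [WY20, Theorem 3]. For unbounded means, Wu and Yang observe that the moment estimates become too noisy, and they cluster the sample before computing moments [WY20, Section 4.4]. This leaves open whether the information is missing from (1), or whether a better denoising step could extract it. Identifiability is no obstacle, since $2k-1$ population moments determine $\nu$ wherever its atoms lie.

### 1.2 Why $2k-1$ moments are not enough

The following informal example shows the two effects that govern the answer.

**Example.** Let two means lie in $[-1,1]$, and let a third lie near a large number $M$. To recover the first two components we need the third moment of their part of $\nu$. With five moments, the natural test polynomial is $u^3(1-u/M)^2$. Near $M$ it behaves like $M(u-M)^2$, so the unbiased estimate of its integral has noise of order $M/\sqrt n$. With six moments we can use $u^3(1-u/M)^3$, and the noise drops to $1/\sqrt n$. A fourth component much farther away requires a zero of order six, a fifth requires a zero of order twelve, and so on. Each remote component doubles the degree.

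The second effect works in the statistician's favor. The number of observations near $M$ is an integer, and for $M\gg n^{1/4}$ it can be recovered exactly. The test polynomial then only has to be flat near $M$, and an antiderivative of $u^2(1-u/M)^2$, which has degree five, will do. The hardest case for five moments is therefore $M\asymp n^{1/4}$, where the error is $n^{-1/4}$.

### 1.3 Main results

For $s\ge1$, define
$$d_s=3\cdot2^{s-1},\qquad p_s=\prod_{i=1}^{s-1}(d_i+1),\qquad \kappa_s=(d_s-1)p_s.$$
Thus $\kappa_1=2$, $\kappa_2=20$ and $\kappa_3=308$. We will use the identities
$$p_s=1+\sum_{i<s}d_ip_i,\qquad d_s=3+\sum_{i<s}d_i. \tag{2}$$
For $0\le s\le k-2$, let
$$L_s=(3-2^{-s})2^{k-2}=(d_{s+1}-1)2^{k-2-s}.$$
These integers increase from $L_0=2^{k-1}$ to $L_{k-2}=3\cdot2^{k-2}-1$.

**Theorem 1 (Optimal rates with unbounded means).** *Fix $k\ge2$. For all $L\ge1$ and $n\ge n_0(k)$,*
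$$R_n(k,L,\infty)\asymp\epsilon_n(k,L):=\begin{cases}1,&L\le2^{k-1},\\[2pt] n^{-\frac12+\frac1{2\kappa_s}},&L_{s-1}<L\le L_s,\quad 1\le s\le k-2,\\[2pt] n^{-\frac12},&L\ge3\cdot2^{k-2},\end{cases}$$
*with constants depending only on $k$. The upper bound is attained by an estimator that is itself a mixture of at most $k$ unit-variance Gaussians. The lower bound already holds for means bounded by $n^{C}$, where $C$ depends only on $k$.*

The table lists the values of $L$ giving each rate.

| $k$ | inconsistent | $n^{-1/4}$ | $n^{-19/40}$ | $n^{-307/616}$ | $n^{-1/2}$ |
|---|---|---|---|---|---|
| 2 | $\le2$ | | | | $\ge3$ |
| 3 | $\le4$ | 5 | | | $\ge6$ |
| 4 | $\le8$ | 9–10 | 11 | | $\ge12$ |
| 5 | $\le16$ | 17–20 | 21–22 | 23 | $\ge24$ |

In particular, the statistic used by DMM supports the parametric rate for $k=2$ and only the rate $n^{-1/4}$ for $k=3$. For $k\ge4$, no function of it is uniformly consistent. On the other hand, clustering can be avoided altogether: $3\cdot2^{k-2}$ power sums, collected in one pass, give the same rate as the full sample.

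The next result gives the exact dependence on the range of the means when $2k-1$ moments are used.

**Theorem 2 (Dependence on the range).** *Fix $k\ge3$. For all $M\ge1$ and $n\ge n_0(k)$,*
$$R_n(k,2k-1,M)\asymp\begin{cases}\min\{Mn^{-1/2},\ n^{-1/4}\},&k=3,\\[2pt] \min\{M^{2k-5}n^{-1/2},\ 1\},&k\ge4,\end{cases}$$
*with constants depending only on $k$.*

Thus the constant in the parametric rate of DMM grows at least like $M^{2k-5}$, whatever denoising step is used. For $k\ge4$, uniform consistency is already lost at $M=n^{1/(4k-10)}$.

### 1.4 Related work

**Moment-based estimation.** The closest work is [WY20], which builds on Lindsay [Lin89]. From it we take the Hermite moment estimates, the plan of proving a deterministic moment comparison theorem, and the use of Newton interpolation within a bounded cluster. The multivariate extensions [DWYZ23, HC26] also assume bounded means. Estimators for unrestricted means use more than the global moments. They cluster the data first [MV10, WY20, DD26] or fit piecewise polynomials [ADLS17, LS15].

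**The number of moments.** Identifiability from population moments is studied in [Lin89, MV10, AFS15, LAR21]. In one dimension the number required is linear in $k$, even with unequal variances. The paper [DD26] finds the error of recovering a general Gaussian mixture from exact moments under a tail condition. The lower bounds of [HP15, HK18, WY20] use pairs of mixtures whose *samples* are hard to distinguish. In the pairs constructed here, the samples are easy to distinguish but their empirical moments are not. That moments can be inefficient has been known since Fisher [Fis22]. We know of no earlier determination of the thresholds or rates in Theorems 1 and 2.

**Techniques.** Polynomials that must be small on intervals at widely different scales also occur in the analysis of iterative linear solvers [MMS18, KMS+22]. Our count of zeros and poles is Jensen's formula on a tree of clusters, a device familiar from non-archimedean potential theory [BR10]. Dividing a quadrature rule by a polynomial, as in Section 5, is classical [Gau04].

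### 1.5 Notations

We write $m_r(\alpha)=\int u^r\,d\alpha(u)$ and $\mathrm{TV}(f,g)=\frac12\|f-g\|_1$. The variables $Z,Z_1,Z_2,\dots$ are independent standard normals, with density $\phi$. Throughout, $\eta=n^{-1/2}$. Except in Section 7.1, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$ and on quantities declared fixed. For a rational function, $G=O(z^{-a})$ refers only to its order of vanishing at infinity.

### 1.6 Organization

Section 2 collects the basic tools, and Section 3 states the moment comparison theorem. Sections 4 and 5 derive the upper and lower bounds. Section 6 discusses extensions. The comparison theorem and two lemmas are proved in Section 7.

## 2 Preliminaries

### 2.1 Hermite polynomials and Cauchy transforms

The monic Hermite polynomials satisfy $\mathbb EH_r(u+Z)=u^r$ and
$$H_r(x+z)=\sum_{l=0}^r\binom rl x^{r-l}H_l(z). \tag{3}$$
Observing (1) is equivalent to observing $\tilde m=(\tilde m_0,\dots,\tilde m_L)$, where $\tilde m_r=\frac1n\sum_iH_r(X_i)$. The coefficients in (3) also appear in the expansion
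$$\frac1{(z-x)^{l+1}}=\sum_{r\ge l}\binom rl x^{r-l}z^{-r-1},\qquad |z|>|x|. \tag{4}$$
This lets us express an equality of $L$ moments by saying that a rational function is $O(z^{-L-2})$.

### 2.2 A central limit theorem in total variation

We use Prokhorov's theorem [Pro52] in its multivariate form (see [BC16]). *If i.i.d. random vectors have mean zero and a finite nonsingular covariance $\Sigma$, and some partial sum has a density, then their normalized sums converge to $N(0,\Sigma)$ in total variation.*

The sum of $L$ independent copies of $(H_1(Z),\dots,H_L(Z))$ has a density, because the relevant Jacobian is a nonzero multiple of a Vandermonde determinant. Hence
$$N^{-1/2}\sum_{i=1}^N\big(H_l(Z_i)\big)_{l=1}^L\ \longrightarrow\ N\big(0,\mathrm{diag}(1!,\dots,L!)\big)\quad\text{in total variation.} \tag{5}$$

## 3 A moment comparison theorem on the whole line

With unbounded means, the error in each moment can be arbitrarily large. However, that error is a sum of small perturbations, each attached to one atom. The following definition records this structure.

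**Definition 1.** Let $\tau\ge1$ and $m=(m_0,\dots,m_L)$. A distribution $\nu=\sum_{j=1}^kw_j\delta_{\mu_j}$ is a *$\tau$-fit* of $m$ if every $nw_j$ is an integer and there are real numbers $\xi_{j,l}$ such that
$$m_r=\sum_{j=1}^k\sum_{l=0}^r\binom rl\mu_j^{r-l}\xi_{j,l}\qquad(0\le r\le L),$$
$$\xi_{j,0}=w_j,\qquad |\xi_{j,l}|\le\tau^l\sqrt{w_j/n}\qquad(1\le l\le L).$$

We compare mixing distributions through smooth test functions:
$$\Delta(\nu,\nu')=\sup\Big\{\Big|\int h\,d(\nu-\nu')\Big|:\ \|h^{(r)}\|_\infty\le1\text{ for }0\le r\le2k-1\Big\}.$$
For any Borel set $A$, the function $h=\mathbf 1_A*\phi$ satisfies $\|h^{(r)}\|_\infty\le\|\phi^{(r)}\|_1$. Therefore
$$\mathrm{TV}(f_\nu,f_{\nu'})\lesssim\Delta(\nu,\nu'). \tag{6}$$

**Proposition 1.** *Let $k\ge2$ and $2k-1\le L\le3\cdot2^{k-2}$. Suppose that $\nu$ and $\nu'$ are $1$-fits of the same vector.*

*(a) $\Delta(\nu,\nu')\lesssim\epsilon_n(k,L)$.*

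*(b) If $k\ge3$, $L=2k-1$, and $\nu,\nu'\in\mathcal D_k(M)$ with $M\ge1$, then $\Delta(\nu,\nu')\lesssim M^{2k-5}n^{-1/2}$.*

## 4 Estimator and statistical guarantees

Moments beyond order $3\cdot2^{k-2}$ are discarded. For $L\le2^{k-1}$ the upper bound in Theorem 1 is trivial, and $L>2^{k-1}$ implies $L\ge2k-1$. We may therefore assume that $L$ is in the range of Proposition 1.

**Algorithm 1.**

1. Compute $\tilde m$ from (1).
2. Find the smallest integer $\hat\tau\ge1$ for which $\tilde m$ has a $\hat\tau$-fit in $\mathcal D_k(M)$.
3. Choose such a fit $\hat\nu$, and report $f_{\hat\nu}$.

For each $n$ and $\tau$ the constraints are semialgebraic, so the choice can be made measurable.

*Proof of the upper bounds in Theorems 1 and 2.* Write $X_i=U_i+Z_i$ with $U_i\sim\nu$. Let $n_j$ be the number of observations from component $j$, and let $Y_{j,l}$ be the sum of $H_l(Z_i)$ over these observations. Put
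$$\nu_n=\sum_j\frac{n_j}n\delta_{\mu_j},\qquad \tau=\Big\lceil\max\Big\{1,\ \max_{j:n_j>0}\ \max_{1\le l\le L}\frac{|Y_{j,l}|}{\sqrt{n_j}}\Big\}\Big\rceil.$$
By (3), $\nu_n$ is a $\tau$-fit of $\tilde m$, with $\xi_{j,l}=Y_{j,l}/n$. Hence $\hat\tau\le\tau$, and $\hat\nu$ is a $\tau$-fit as well.

Dividing all atoms by $\tau$ turns both distributions into $1$-fits of $(\tilde m_r/\tau^r)_r$, still supported in $[-M,M]$. Undoing this scaling multiplies $\Delta$ by at most $\tau^{2k-1}$. If $\epsilon$ is the smallest applicable bound in Proposition 1, then (6) gives
$$\mathrm{TV}(f_{\hat\nu},f_{\nu_n})\lesssim\tau^{2k-1}\epsilon.$$
Given the labels, $Y_{j,l}$ is a sum of $n_j$ i.i.d. centered variables with all moments finite. The Marcinkiewicz–Zygmund inequality therefore gives $\mathbb E\tau^{2k-1}\lesssim1$. Finally,
$$\mathbb E\,\mathrm{TV}(f_{\nu_n},f_\nu)\le\sum_j\mathbb E|n_j/n-w_j|\le\sqrt{k/n}\lesssim\epsilon.\qquad\square$$

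## 5 Lower bounds

We use Le Cam's two-point method. If the laws of $\tilde m$ under $\nu$ and $\nu'$ are at total variation distance at most $1-c$, then every estimator based on $\tilde m$ has risk at least $\frac c2\mathrm{TV}(f_\nu,f_{\nu'})$ under one of them. The pair $\delta_0,\delta_\eta$ gives
$$R_n(k,L,M)\gtrsim\eta\qquad\text{for all }L\text{ and all }M\ge1. \tag{7}$$

The first lemma describes when a large difference between two mixtures can be hidden in the sampling noise of their components.

**Lemma 1.** *Fix $L$, $k=q+J$ and $c_0,C_0>0$. Let $x_0=0$, and let $x_1,\dots,x_J$ be distinct points outside $[-1,1]$. Consider probability distributions*
$$\nu=\alpha+\sum_{c=1}^Jw_c\delta_{x_c},\qquad\nu'=\alpha'+\sum_{c=1}^Jw'_c\delta_{x_c},$$
*where $\alpha$ and $\alpha'$ each have $q$ atoms in $[-1,1]$, and all weights are at least $c_0$. Suppose that*
$$G(z)=\int\frac{d(\alpha'-\alpha)(u)}{z-u}+\sum_{c=0}^J\sum_{r\ge0}\frac{\zeta_{c,r}}{(z-x_c)^{r+1}}=O(z^{-L-2}), \tag{8}$$
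*where the sum is finite and its coefficients are real numbers satisfying*
$$|\zeta_{c,r}|\le C_0\eta,\qquad\zeta_{0,0}=0,\qquad\zeta_{c,0}=w_c'-w_c\in\tfrac1n\mathbb Z\quad(c\ge1).$$
*Then, for $n\ge n_1$, the laws of $\tilde m$ under $\nu$ and $\nu'$ are at total variation distance at most $1-c_1$. Here $c_1>0$ and $n_1$ depend only on $k,L,c_0,C_0$.*

The second lemma shows that one more component doubles the number of hidden moments.

**Lemma 2.** *Let $G=O(z^{-\ell-2})$ be a real rational function, with $\ell\ge1$. Let $K$ bound the absolute values of the coefficients of $z^{-\ell-2},\dots,z^{-2\ell-1}$ in its expansion at infinity. For each $x\ge2$ there is a finite real linear combination $E$ of $z^{-r-1}$ and $(z-x)^{-r-1}$, $r\ge1$, whose coefficients are at most $C_\ell K/x$ in absolute value, such that $G+E=O(z^{-2\ell-2})$.*

**The inner components.** Fix a distribution $\pi_0$ with exactly $q\ge2$ atoms, all in $(-1,1)$. The map from atoms and weights to $(m_0,\dots,m_{2q-1})$ has a nonsingular Jacobian, since up to column scaling it is a confluent Vandermonde matrix. So there are $q$-atomic distributions $\pi_t$ on $[-1,1]$, for $0\le t\le t_0$, whose atoms and positive weights are smooth in $t$, with
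$$m_r(\pi_t)-m_r(\pi_0)=t\,\mathbf 1\{r=2q-1\},\qquad0\le r\le2q-1.$$
Smoothness gives $|\int h\,d(\pi_t-\pi_0)|\lesssim t\|h\|_{C^1[-1,1]}$. Consequently, uniformly for $|z|\ge2$,
$$S_t(z):=\int\frac{d(\pi_t-\pi_0)(u)}{z-u}=z^{-2q}\Big(t+\int\frac{u^{2q}\,d(\pi_t-\pi_0)(u)}{z-u}\Big)=tz^{-2q}\big(1+O(1/|z|)\big). \tag{9}$$

Given a real polynomial $W$ close to $1$ in $C^1[-1,1]$, we put
$$\beta=\frac1{J+1},\qquad d\alpha=\frac{\beta\,d\pi_0}{W},\qquad d\alpha'=\frac{\beta\,d\pi_t}{W},\qquad G=\frac{\beta S_t}{W}. \tag{10}$$
The partial fraction decomposition of $G$ has the form in (8), with the coefficients $\zeta_{c,r}$ attached to the zeros of $W$. We may then add poles using Lemma 2, which changes no residue.

We always take $w_c=(1-\alpha(\mathbb R))/J$ and $w_c'=w_c+\zeta_{c,0}$. (When $J=0$ we take $W=1$, and there are no such weights.) The residues of $G$ sum to zero, so $\nu'$ has total mass one. If $\zeta_{c,0}=O(\eta)$, all weights are bounded below for large $n$.

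To separate the two densities, consider $\omega\mapsto\partial_t\int e^{\mathrm i\omega u}d\pi_t(u)\big|_{t=0}$. Its derivative of order $2q-1$ at zero is nonzero, so we can fix a real $\omega$ at which this function does not vanish. Compare characteristic functions at this $\omega$. If $t_0$ is small enough and $W$ is close enough to $1$, we obtain
$$\mathrm{TV}(f_\nu,f_{\nu'})\ge c_2t-\sum_{c\ge1}|\zeta_{c,0}| \tag{11}$$
for a constant $c_2>0$.

*Proof of the lower bound in Theorem 1.* By (7) and monotonicity in $L$, it suffices to treat $L=L_s$ for $0\le s\le k-2$. Take $q=2$ and $J=k-2$. We first place $s$ remote components.

If $s=0$, take $t=t_0$ and $W=1$. If $s\ge1$, take
$$\theta=n^{1/(2\kappa_s)},\qquad t=\eta\theta,\qquad x_i=e^{y_i}\theta^{p_i},\qquad W(z)=\prod_{i=1}^s(1-z/x_i)^{d_i},$$
where $y\in\mathbb R^s$ will be chosen in a fixed compact set. Then $t\to0$ and $1\ll x_1\ll\dots\ll x_s$. By (2) and (9), uniformly on the circle $|z-1|=\frac12$,
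$$G(x_iz)=\pm\beta t\,x_i^{-d_i-1}\prod_{l<i}x_l^{d_l}\,\Big(z^{-d_i-1}(1-z)^{-d_i}+o(1)\Big).$$
By (2) again, $t\prod_{l<i}x_l^{d_l}\asymp\eta x_i$. Cauchy's formula now gives
$$|\zeta_{i,r}|\lesssim\eta\,x_i^{r+1-d_i}\le\eta\qquad(0\le r<d_i),$$
and $\zeta_{i,r}=0$ for $r\ge d_i$.

It remains to make the numbers $n\zeta_{i,0}$ integers. The residue of $z^{-d-1}(1-z)^{-d}$ at $1$ is $\pm\binom{2d-1}{d-1}$, which is nonzero. Hence, for constants $b_i$,
$$\log|n\zeta_{i,0}|=\log\big(\sqrt n\,\theta^{-\kappa_i}\big)+(Ay)_i+b_i+o(1),\qquad(Ay)_i=\sum_{l<i}d_ly_l-d_iy_i.$$
The error term is continuous in $y$ and tends to zero uniformly on compact sets. The matrix $A$ is triangular and invertible. Since $\sqrt n\,\theta^{-\kappa_i}\ge1$ for $i\le s$, the equations
$$|n\zeta_{i,0}|=\big\lceil\sqrt n\,\theta^{-\kappa_i}\big\rceil,\qquad i=1,\dots,s,$$
take the form $y=y_n^*+o(1)$, where $y_n^*$ is bounded and does not depend on $y$. For large $n$, Brouwer's theorem gives a solution in the unit ball around $y_n^*$.

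In both cases we now have $G=O(z^{-\ell-2})$ with $\ell=2+\sum_{i\le s}d_i=d_{s+1}-1$. Apply Lemma 2 a total of $k-2-s$ times. At each application choose a new point $x$ so large that the added coefficients are at most $\eta$. By (4), $K$ is bounded by a polynomial in the points already chosen, so all the points can be kept below $n^C$.

The resulting function satisfies (8) with $L=\ell\,2^{k-2-s}=L_s$. Since $t\gg\eta$, Lemma 1 and (11) give $R_n(k,L_s,n^C)\gtrsim t\asymp\epsilon_n(k,L_s)$. $\square$

*Proof of the lower bound in Theorem 2.* By (7) and monotonicity in $M$, we may assume
$$M_0\le M\le n^{1/4},\qquad M^{2k-5}\le c\sqrt n,$$
where $M_0$ is a large constant and $c$ is a small one. In (10), take $q=k-1$, $J=1$, $x_1=M$ and $W(z)=(1-z/M)^3$. Then $G=O(z^{-2k-1})$, as required for $L=2k-1$.

On the circle $|z-1|=\frac12$,
$$G(Mz)=\tfrac12tM^{2-2k}\big(z^{2-2k}(1-z)^{-3}+O(1/M)\big).$$
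The leading term has a nonzero residue at $1$. Hence $|\zeta_{1,r}|\lesssim tM^{5-2k}$ for $r\le2$, and $|\zeta_{1,0}|\asymp tM^{3-2k}$.

By continuity in $t$, there is a $t\le t_0$ with $|n\zeta_{1,0}|=\lceil\sqrt n/M^2\rceil$. This value satisfies $t\asymp M^{2k-5}\eta$, so every $\zeta_{1,r}$ is $O(\eta)$. Lemma 1 and (11) give $R_n(k,2k-1,M)\gtrsim t$. $\square$

## 6 Extensions and discussions

### 6.1 Estimating the mixing distribution

The functions $\mathbf 1_A*\phi$ are uniformly Lipschitz, so the Wasserstein distance satisfies $W_1(\nu,\nu')\gtrsim\mathrm{TV}(f_\nu,f_{\nu'})$. All our lower bounds therefore hold for $W_1$ loss, although we do not claim that they are sharp for it. For fixed $k$, [WY20, Theorem 1] gives uniform $W_1$-consistency when $M=o(n^{1/(4k-2)})$. For $k\ge4$, no estimator using the same moments can extend this range to $M=n^{1/(4k-10)}$.

Our constructions do not rely on small weights. For $L\le2^{k-1}$, the two mixtures have weights bounded below in terms of $k$, and their supports are at Hausdorff distance bounded away from zero. Indeed, $\pi_0$ and $\pi_{t_0}$ are distinct two-point distributions with the same mean, so their supports differ. Thus the support recovery guarantee of [WY20, Section 4.4] cannot be obtained from $2^{k-1}$ global moments.

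### 6.2 Open problems

Algorithm 1 is not a convex program, and we make no claim about its running time. The proof of Proposition 1 uses compactness and gives no explicit dependence on $k$. An efficient estimator with explicit constants would be of interest. The lower bounds remain valid when the common variance is unknown, but we have not determined the thresholds for that model.

## 7 Proofs

### 7.1 Proof of the moment comparison theorem

Suppose that Proposition 1 fails for some $k$ and $L$. Then there is a sequence of instances along which the ratio of $\Delta(\nu,\nu')$ to the claimed bound tends to infinity. Every claimed bound is at least $\eta$, so
$$\theta:=\Delta(\nu,\nu')/\eta\to\infty.$$
In this subsection all quantities are sequences. We write $a\lesssim b$ if $a/b$ is bounded and $a\ll b$ if $a/b\to0$. We pass to subsequences finitely many times without changing notation.

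**Clusters.** An *atom* means a component of positive weight in one of the two fits. Atoms are counted separately even when their locations coincide, so there are at most $2k$ of them. Each has weight at least $1/n$, so its coefficients in Definition 1 satisfy
$$|\xi_{j,l}|\le\min\{\eta,w_j\},\qquad l\ge1. \tag{12}$$
By (4) and the equality of the fitted vectors,
$$G(z):=\sum_j\sum_{l=0}^L\Big(\frac{\xi_{j,l}}{(z-\mu_j)^{l+1}}-\frac{\xi'_{j,l}}{(z-\mu'_j)^{l+1}}\Big)=O(z^{-L-2}).$$

We may assume that the number of atoms is constant, and that each distance between atoms either stays bounded or tends to infinity. This partitions the atoms into *clusters* of bounded diameter whose mutual distances diverge. For a cluster $c$, let $N_c$ be its number of atoms, let $x_c$ be the location of one of them, and let $\sigma_c$ be its part of $\nu-\nu'$. Put
$$s_c=\max_{0\le r<N_c}\Big|\int(u-x_c)^r\,d\sigma_c\Big|,\qquad\lambda_{c,r}=\frac1{2\pi\mathrm i}\oint_{|z|=K}z^rG(x_c+z)\,dz.$$
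Here $K$ is a large constant, so that the contour encloses exactly the atoms of $c$. By (12), for each fixed $r$,
$$\lambda_{c,r}=\int(u-x_c)^r\,d\sigma_c+O(\eta),\qquad\lambda_{c,0}=\sigma_c(\mathbb R)\in\tfrac1n\mathbb Z. \tag{13}$$

Suppose that $h$ has bounded derivatives up to order $N_c-1$ on the convex hull of $c$. Its Newton interpolant on the locations in $c$ has degree less than $N_c$. The coefficients of this interpolant in powers of $u-x_c$ are bounded, because divided differences are bounded by derivatives. Hence $|\int h\,d\sigma_c|\lesssim s_c$. This gives
$$|\lambda_{c,r}|\lesssim s_c+\eta\quad\text{for each fixed }r,\qquad\Delta(\nu,\nu')\lesssim\max_cs_c. \tag{14}$$
Fix a cluster $o$ with $s_o\gtrsim\eta\theta$. By (13), $\max_{r<N_o}|\lambda_{o,r}|\gtrsim\eta\theta$. In particular, $G$ is not identically zero.

**Charges and blocks.** Multiplying $G$ by $(z-\mu)^{L+1}$ for each atom $\mu$ gives a nonzero polynomial. Let $\mathcal Z$ be the list consisting of the atoms and the complex zeros of this polynomial, repeated according to multiplicity. Give each atom the *charge* $\chi=L+1$ and each zero the charge $\chi=-1$. The charge of a sublist is the sum of the charges of its members. Then
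$$G(z)=A\prod_{b\in\mathcal Z}(z-b)^{-\chi(b)},\qquad A\ne0,\qquad\chi(\mathcal Z)\ge L+2. \tag{15}$$

Along a subsequence, $\mathcal Z$ has constant size and there are scales
$$1=\rho_0\ll\rho_1\ll\dots\ll\rho_I$$
such that each number $\max\{1,|a-b|\}$, for $a,b\in\mathcal Z$, is comparable to one of them. For each $i$, the relation $|a-b|\lesssim\rho_i$ is an equivalence relation on $\mathcal Z$. Its classes are the *blocks of level $i$*, and $B_i(a)$ denotes the one containing $a$.

These partitions are nested, and the only block of level $I$ is $\mathcal Z$. A block of level zero consists either of one cluster together with some zeros, or of zeros only.

Define
$$g_i(a)=|A|\prod_{b\in\mathcal Z}\max\{\rho_i,|a-b|\}^{-\chi(b)},$$
which measures the size of $G$ at distance $\rho_i$ from $a$. Comparing the factors one at a time gives
$$g_i(a)\asymp g_i(a')\quad\text{if }a'\in B_i(a),\qquad g_i(a)\asymp g_{i+1}(a)\Big(\frac{\rho_{i+1}}{\rho_i}\Big)^{\chi(B_i(a))}. \tag{16}$$

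Call a cluster $c$ *exceptional* if $\chi(B_0(x_c))>N_c$. The next lemma shows that $G$ is at the noise level near such a cluster.

**Lemma 3.** *We have $g_0(x_o)\gtrsim\eta\theta$. Every exceptional cluster $c$ satisfies $g_0(x_c)\lesssim\eta$ and $N_c\ge2$. In particular, $o$ is not exceptional.*

*Proof.* For any cluster $c$, write $g=g_0(x_c)$ and $\psi=\chi(B_0(x_c))$. Take $K$ so large that all of $B_0(x_c)$ lies within distance $K/2$ of $x_c$. By (15), along a subsequence $G(x_c+z)/g$ converges uniformly on $|z|=K$ to a rational function. This limit has no finite pole in $|z|\ge K$, and it is asymptotic to $Cz^{-\psi}$ at infinity, with $C\ne0$.

Thus $\lambda_{c,r}/g$ converges to the coefficient of $z^{-r-1}$ in the expansion of the limit at infinity. In particular $|\lambda_{c,r}|\lesssim g$, and taking $c=o$ proves the first claim.

If $\psi>N_c$, the same convergence gives $\lambda_{c,r}=o(g)$ for $r<N_c$, and $|\lambda_{c,\psi-1}|\asymp g$. By (13) and (14),
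$$g\lesssim s_c+\eta\le o(g)+O(\eta),$$
so $g\lesssim\eta$. If also $N_c=1$, then (12) would give $|\lambda_{c,\psi-1}|\le|\lambda_{c,0}|=o(g)$, a contradiction. $\square$

**Growth of the charge.** We now follow the blocks around $o$ outward. Write $B_i=B_i(x_o)$ and $\gamma_i=g_i(x_o)$. Let $b_i$ be the number of atoms in $B_i$, and put
$$D_i=\max\Big\{0,\ \max_{l\le i}\chi(B_l)-1\Big\}.$$
The sequence $D_i$ is nondecreasing. Lemma 3 gives $D_0\le b_0-1$, and (15) gives $D_I\ge L+1$. By (16) and Lemma 3, for $i\ge1$,
$$\gamma_i\gtrsim\eta\,\Theta_i\,\rho_i^{-D_{i-1}-1},\qquad\text{where}\quad\Theta_i:=\theta\prod_{1\le l<i}\rho_l^{D_l-D_{l-1}}\ge\theta. \tag{17}$$

For a union $V$ of blocks, let $j(V)$ be the number of exceptional clusters in $V$, and let $a(V)$ be the number of atoms in its other clusters. Set $j_i=j(B_i\setminus B_{i-1})$ and $a_i=a(B_i\setminus B_{i-1})$. By Lemma 3,
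$$b_i\ge b_{i-1}+2j_i+a_i,\qquad b_I\le2k. \tag{18}$$
Call step $i$ *full* if $j_i=1$, $a_i=0$ and $D_i=2D_{i-1}>0$.

**Lemma 4.** *Every step satisfies*
$$D_i\le(1+j_i)D_{i-1}+a_i. \tag{19}$$
*Every full step satisfies*
$$\rho_i\gtrsim\Theta_i,\qquad\rho_i^{D_{i-1}-1}\lesssim\sqrt n. \tag{20}$$

*Proof.* Put $D=D_{i-1}$ and $e(V)=\chi(V)-Dj(V)-a(V)$. The function $e$ is additive and integer-valued. We claim that $e(V)\le0$ for every block $V\subset B_i\setminus B_{i-1}$ of level $i-1$.

Otherwise, additivity gives a chain $V=V_{i-1}\supset\dots\supset V_0$ of blocks of successive levels, all with $e(V_l)\ge1$. The block $V_0$ must contain an exceptional cluster $c$, since every other block of level zero has $e\le0$. Then $\chi(V_l)\ge D+1$ for all $l$. By (16) and (17),
$$g_0(x_c)\gtrsim\gamma_i\rho_i^{D+1}\gtrsim\eta\theta,$$
contradicting Lemma 3. This proves the claim. Summing it over $V$ and using $\chi(B_{i-1})\le D+1$ proves (19).

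Now suppose that step $i$ is full, so that $\chi(B_i)=2D+1$. Let $c$ be the only cluster in $B_i\setminus B_{i-1}$, and let $V=B_{i-1}(x_c)$. We know that $\chi(B_{i-1})\le D+1$ and $\chi(V)\le D$. Any other block of level $i-1$ in $B_i$ consists of zeros and has negative charge. It follows that
$$B_i=B_{i-1}\cup V,\qquad\chi(B_{i-1})=D+1,\qquad\chi(V)=D. \tag{21}$$
Each block $B_l(x_c)$ with $l<i$ is obtained from $V$ by deleting zeros, so its charge is at least $D$. Therefore
$$\eta\gtrsim g_0(x_c)\gtrsim\gamma_i\rho_i^D. \tag{22}$$
Together with (17), this gives $\rho_i\gtrsim\Theta_i$.

For the last inequality we use integrality. By (15) and (21), along a subsequence,
$$G\big(x_o+(x_c-x_o)z\big)/\gamma_i\ \longrightarrow\ Cz^{-D-1}(z-1)^{-D},\qquad C\ne0,$$
uniformly on $|z-1|=\frac12$. The only atoms inside the corresponding contour are those of $c$. The residue of the limit at $1$ is $\pm C\binom{2D-1}{D-1}$, which is nonzero. Hence $|\lambda_{c,0}|\asymp\gamma_i\rho_i$.

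In particular $\lambda_{c,0}\ne0$, and (13) forces $\gamma_i\rho_i\gtrsim1/n$. Substituting this in (22) gives $\rho_i^{D-1}\lesssim n\eta=\sqrt n$. $\square$

**Proof of part (a).** If $L\le2^{k-1}$, the bound $\Delta\le2$ already contradicts the choice of the sequence. For the other cases, put $J=\sum_ij_i$ and $u=k-J$. By (18), $1\le b_0+\sum_ia_i\le2u$. Iterating (19) and using $1+j\le2^j$ gives
$$L+1\le D_I\le(2u-1)\prod_i(1+j_i)\le(2u-1)2^{-u}\,2^k. \tag{23}$$
For $u=1,2,3,4$, the factor $(2u-1)2^{-u}$ equals $\frac12,\frac34,\frac58,\frac7{16}$, and it decreases thereafter.

*Case 1: $L=3\cdot2^{k-2}$.* This contradicts (23).

*Case 2: $L_0<L\le L_1$.* It suffices to find a full step with $D_{i-1}\ge3$. For such a step, (20) gives $\theta^2\lesssim\sqrt n$, that is, $\Delta(\nu,\nu')\lesssim n^{-1/4}$, which contradicts the choice of the sequence.

Suppose that there is no such step. Define $\Phi(b)=b-1$ for $1\le b\le5$, and $\Phi(b+2)=2\Phi(b)-1$ for $b\ge4$. The values of $\Phi$ are $0,1,2,3,4,5,7,9,13,17,\dots$, and $\Phi(2k)=2^{k-1}+1$. For all $b\ge1$,
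$$\Phi(b+1)\ge\Phi(b)+1,\qquad\Phi(b+2)\ge2\Phi(b)-1.$$
We prove by induction that $D_i\le\Phi(b_i)$. This holds for $i=0$. For the inductive step, write $b=b_{i-1}$ and use (18) and (19).

- If $j_i=0$, then $D_i\le\Phi(b)+a_i\le\Phi(b+a_i)$.
- If $j_i=1$, $a_i=0$ and $b\le3$, then $D_i\le2b-2\le\Phi(b+2)$.
- If $j_i=1$, $a_i=0$ and $b\ge4$, our assumption gives $D_i\le\max\{4,2\Phi(b)-1\}=\Phi(b+2)$.
- If $j_i=1$ and $a_i\ge1$, use $\Phi(b+3)\ge2\Phi(b+1)-1\ge2\Phi(b)+1$.
- If $j_i\ge2$, use $\Phi(b+2j)\ge(1+j)\Phi(b)$. For $j=2$, this is read off the listed values when $b\le3$, and follows from $4\Phi(b)-3\ge3\Phi(b)$ when $b\ge4$. For larger $j$ it is trivial if $\Phi(b)=0$, and otherwise follows by induction from $2(1+j)\Phi(b)-1\ge(2+j)\Phi(b)$.

In the last two cases, the remaining atoms are absorbed by $\Phi(b+1)\ge\Phi(b)+1$. We conclude that $L+1\le D_I\le2^{k-1}+1$, contrary to $L>L_0$.

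*Case 3: $L_{s-1}<L\le L_s$ with $s\ge2$.* Here $D_I>L_1=\frac58\,2^k$, so (23) forces $u=2$ and $J=k-2$. If some $j_i\ge2$, then $1+j_i\le\frac34\,2^{j_i}$, and (23) gives $D_I\le\frac9{16}2^k$, which is impossible. Hence the exceptional clusters enter one at a time, at steps $i_1<\dots<i_J$.

Put $E_0=D_{i_1-1}$ and $a^+=\sum_{i\ge i_1}a_i$. By (18) and (19),
$$E_0+a^+\le3,\qquad D_I\le(E_0+a^+/2)\,2^J.$$
Since $D_I>\frac52\,2^J$, we must have $E_0=3$ and $a^+=0$. From step $i_1$ onward, $D_i$ therefore changes only at the steps $i_l$. The values $E_l=D_{i_l}$ satisfy $E_l\le2E_{l-1}$, with equality exactly when step $i_l$ is full. Moreover,
$$E_J-1\ge L>L_{s-1}=(d_s-1)2^{J-s+1}. \tag{24}$$

Since $E_J\le2^{J-s+1}E_{s-1}$, (24) gives $E_{s-1}>d_s-1$. But $E_{s-1}\le3\cdot2^{s-1}=d_s$. Thus $E_{s-1}=d_s$, the steps $i_1,\dots,i_{s-1}$ are all full, and $E_l-E_{l-1}=d_l$ for $l<s$.

Some later step $i\in\{i_s,\dots,i_J\}$ is also full. Otherwise $E_l-1\le2(E_{l-1}-1)$ for every $l\ge s$, which contradicts (24).

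By (2), (17) and the first inequality in (20), we obtain successively
$$\rho_{i_l}\gtrsim\theta^{p_l}\quad(1\le l<s),\qquad\rho_i\gtrsim\theta^{p_s}.$$
Since $D_{i-1}\ge d_s$, the second inequality in (20) gives $\theta^{\kappa_s}=\theta^{p_s(d_s-1)}\lesssim\sqrt n$. This says that $\Delta(\nu,\nu')\lesssim\epsilon_n(k,L)$, a contradiction. $\square$

**Proof of part (b).** We have $\chi(B_0)\le b_0$ and $\chi(B_I)\ge2k+1>b_I$. Let $i$ be the first index with $\chi(B_i)>b_i$. By additivity, $B_i\setminus B_{i-1}$ contains a chain of blocks $V_{i-1}\supset\dots\supset V_0$ of successive levels, each with charge larger than its number of atoms. Thus $V_0$ contains an exceptional cluster $c$.

Since $N_c\ge2$, for every $l<i$ we have $\chi(V_l)\ge3$ and $\chi(B_l)\le b_l\le2k-2$. By (16) and Lemma 3,
$$\eta\gtrsim g_0(x_c)\gtrsim\gamma_i\rho_i^3\gtrsim\gamma_0\rho_i^{5-2k}\gtrsim\eta\theta\rho_i^{5-2k}.$$
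Finally, $\rho_i\asymp|x_c-x_o|\le2M$. Hence $\theta\lesssim M^{2k-5}$, a contradiction. $\square$

### 7.2 Proofs for Section 5

*Proof of Lemma 1.* Let group $0$ consist of the observations from the $q$ inner components. For $c\ge1$, let group $c$ consist of the observations from the component at $x_c$. Define
$$T_{c,r}=\sum_{i\in\text{group }c}H_r(X_i-x_c),\qquad0\le c\le J,\quad0\le r\le L.$$
By (3), $n\tilde m=\Lambda T$ under both hypotheses, where
$$(\Lambda y)_r=\sum_c\sum_{l\le r}\binom rlx_c^{r-l}y_{c,l}.$$

The vector $T$ takes values in $\mathcal Y=\{y:y_{c,0}\in\mathbb Z,\ \sum_cy_{c,0}=n\}$. Equip $\mathcal Y$ with counting measure in the coordinates $y_{c,0}$ and Lebesgue measure in the others. Let $D=J+(J+1)L$, and set
$$v_{c,r}=n\zeta_{c,r}+n\,m_r(\alpha'-\alpha)\mathbf 1\{c=0\}.$$
By (4) and (8), $\Lambda v=0$. The numbers $v_{c,0}$ thus sum to zero. They are integers for $c\ge1$, and hence also for $c=0$. So translation by $v$ preserves $\mathcal Y$ and its measure. Since $\mathbb EH_r(u+Z)=u^r$, we also have
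$$\|\mathbb E_{\nu'}T-\mathbb E_\nu T-v\|_\infty\le C_0\sqrt n. \tag{25}$$

Under either hypothesis, condition on the component labels. Let $n_1,\dots,n_k$ be the component counts, and let $Y_{j,l}$ be the sum of $H_l(Z_i)$ over component $j$. By (3), $T$ is a linear function of the counts and the independent vectors $Y_j=(Y_{j,l})_{l=1}^L$. Each $Y_j$ enters the coordinates of its own group through a unit triangular matrix with bounded entries.

Replace the $Y_j$ by independent $N(0,n_j\,\mathrm{diag}(1!,\dots,L!))$ vectors, and call the result $T^*$. All weights are at least $c_0$, so (5) shows that the laws of $T$ and $T^*$ differ by $o(1)$ in total variation. This bound is uniform in the locations.

Fix $y\in\mathcal Y$ with $\|y-\mathbb ET\|_\infty\le(C_0+1)\sqrt n$. There are $\gtrsim n^{(q-1)/2}$ count vectors that have group totals $(y_{c,0})_c$ and lie within $O(\sqrt n)$ of their mean. By Stirling's formula, each has probability $\gtrsim n^{-(k-1)/2}$. Given such counts, the remaining $(J+1)L$ coordinates of $T^*$ are Gaussian. Their mean is within $O(\sqrt n)$ of the corresponding coordinates of $y$, and all eigenvalues of their covariance are of order $n$. The density of $T^*$ at $y$ is therefore
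$$\gtrsim n^{(q-1)/2}\,n^{-(k-1)/2}\,n^{-(J+1)L/2}=n^{-D/2}.$$

By (25), both $T^*+v$ under $\nu$ and $T^*$ under $\nu'$ have density $\gtrsim n^{-D/2}$ on the set
$$\{y\in\mathcal Y:\|y-\mathbb E_{\nu'}T\|_\infty\le\sqrt n\},$$
which has measure $\gtrsim n^{D/2}$. Their total variation distance is thus bounded away from one. For large $n$ the same holds with $T$ in place of $T^*$. Applying $\Lambda$ and using $\Lambda(T+v)=\Lambda T$ completes the proof. $\square$

*Proof of Lemma 2.* Choose $F(z)=\sum_{r=\ell+1}^{2\ell}f_rz^{-r}$ so that $G-F'=O(z^{-2\ell-2})$. Then $|f_r|\le K$. Put
$$Q(z)=F(z)\big((1-z/x)^{-\ell}-1\big),\qquad E=Q'.$$
Since $F(z)(1-z/x)^{-\ell}=O(z^{-2\ell-1})$, we have
$$G+E=(G-F')+\big(F(z)(1-z/x)^{-\ell}\big)'=O(z^{-2\ell-2}).$$

The function $Q$ vanishes at infinity, so it is the sum of its principal parts at $0$ and $x$. At $0$, the first $2\ell$ Taylor coefficients of $(1-z/x)^{-\ell}-1$ are at most $C_\ell/x$ in absolute value. At $x$, the principal part of $Q$ is that of $(-x)^\ell F(z)(z-x)^{-\ell}$, and $|F^{(j)}(x)|\le C_\ell Kx^{-\ell-1}$ for $j<\ell$. Thus, after enlarging $C_\ell$, both principal parts have coefficients at most $C_\ell K/x$ in absolute value. Differentiating them produces only powers $z^{-r-1}$ and $(z-x)^{-r-1}$ with $r\ge1$, and changes the coefficients by factors of at most $2\ell$. $\square$
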